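# On the optimal trace-free form of Bernstein's inequality for self-adjoint operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Minsker's version of Bernstein's inequality compares two traces. We determine what survives when the traces are removed. Consider sums of independent, centered, bounded self-adjoint operators $X_i\preceq I$ with total variance at most $\sigma^2I$. For all $\sigma,t>0$, we find the exact supremum of the expected weight that a fixed unit vector gives to the spectrum in $[t,\infty)$. It is a Christoffel function of the Charlier polynomials. For $t\ge\sigma\ge1$, it equals Bennett's bound times a factor of order $(\sigma/t)^{1/3}$, and this order remains optimal when $\|X_i\|\le1$. For martingale differences the exact answer is Cantelli's bound, so no exponential inequality survives.

## 1. Introduction

Let $S=\sum_iX_i$ be a sum of independent centered self-adjoint random matrices with $\|X_i\|\le1$. Put $V=\sum_i\mathbb EX_i^2$ and $\sigma^2=\|V\|$. The tail bounds for $\|S\|$ in [AW02], [Tro12] carry the dimension as a factor. Refining [HKZ12], S. Minsker [Min11] replaced it by $\operatorname{tr}V/\sigma^2$ and gave a version for martingales. Write $\chi_t$ for the indicator of $[t,\infty)$. His argument bounds the expected number of large eigenvalues: outside a range of small $t$,
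$$\operatorname{tr}\mathbb E\chi_t(S)\le C\operatorname{tr}\Big(\frac V{\sigma^2}\Big)e^{-B_\sigma(t)},\tag{1.1}$$
where
$$B_\sigma(t):=(\sigma^2+t)\log\Big(1+\frac t{\sigma^2}\Big)-t\ \ge\ \frac{t^2/2}{\sigma^2+t/3}$$
is Bennett's exponent. Martinez-Taboada and Ramdas [MTR26] recently sharpened the resulting norm bound to $\mathbb P(\|S\|\ge t)\le2\sigma^{-2}\operatorname{tr}(V)e^{-B_\sigma(t)}$.

Both sides of (1.1) are traces. Does the inequality hold between the operators themselves, and with what constant? Such a statement would locate the eigenvectors of the large eigenvalues, and it would make sense without any compactness. Proofs based on Lieb's theorem or the Golden–Thompson inequality, including that of the noncommutative Bennett inequality in [JZ13], rely on the trace.

We show that the traces can be removed for independent sums, and we construct examples that mark the limit of this improvement. For $t\ge\sigma\ge1$, the best constant $c$ in $\mathbb E\chi_t(S)\preceq cV/\sigma^2$ has order $(\sigma/t)^{1/3}e^{-B_\sigma(t)}$. The exponent $1/3$ is a noncommutative effect: for scalar sums with $\sigma\le t\ll\sigma^2$, Talagrand's "missing factor" is $\sigma/t$ [Tal95]. Under the one-sided condition $X_i\preceq I$, we compute the supremum of $\|\mathbb E\chi_t(S)\|$ exactly for every $\sigma$ and $t$.

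Section 2 contains the upper bound and section 3 the matching examples. Section 4 shows that the martingale inequality has no trace-free form, and section 5 treats integral operators.

## 2. A trace-free inequality for independent random operators

All operators act on a separable Hilbert space $\mathbb H$. Measurability and expectations are understood in the weak sense, and a random operator is called bounded if its norm is essentially bounded.

Fix $\sigma>0$, put $b_k:=\sigma\sqrt k$, and define $p_{-1}=0$, $p_0=1$,
$$b_{k+1}p_{k+1}(t)=(t-k)p_k(t)-b_kp_{k-1}(t).\tag{2.1}$$
These are the Charlier polynomials, orthonormal for the centered Poisson law of variance $\sigma^2$. For $t>0$, let $m=m(t)$ be the largest integer such that $p_0(t),\dots,p_m(t)$ are all positive. By (2.1), $1\le m\le\lceil t\rceil$. Set
$$Q_\sigma(t):=\sum_{k=0}^{m(t)}p_k(t)^2.$$
We write $p_k$ and $Q$ when the arguments are clear.

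**Theorem 2.1.** *Let $X_1,\dots,X_n$ be independent bounded self-adjoint random operators with $\mathbb EX_i=0$ and $X_i\preceq I$ a.s. Let $S=\sum_iX_i$, and assume that $V:=\sum_i\mathbb EX_i^2\preceq\sigma^2I$. Then, for every $t>0$,*
$$\mathbb E\chi_t(S)\preceq\frac1{Q_\sigma(t)}\,I\qquad\text{and}\qquad\mathbb E\chi_t(S)\preceq\frac1{Q_\sigma(t)-1}\cdot\frac V{\sigma^2}.\tag{2.2}$$

**Remarks:**

1. If $t(t-1)\le\sigma^2$, then $Q=1+t^2/\sigma^2$, as in Cantelli's inequality. On the next interval of $t$, the term $(t^2-t-\sigma^2)^2/(2\sigma^4)$ is added, and so on.
2. The first bound has the shape of the Chebyshev–Markov–Stieltjes inequality [Sze75, §3.41]. That inequality requires many moments to equal those of the reference law, while we assume only upper bounds on the variance and the summands.
3. If $\|X_i\|\le1$ and $\operatorname{tr}V<\infty$, taking traces for $S$ and $-S$ gives
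$$\mathbb P(\|S\|\ge t)\le\frac{2\operatorname{tr}V}{\sigma^2(Q-1)}.$$
By theorem 3.2, this is $O((\sigma/t)^{1/3})$ times the bound of [MTR26] when $t\ge\sigma\ge1$. Our optimality claims concern (2.2) itself, not this consequence.

The proof treats $S$ as a deterministic operator on $L^2(\Omega;\mathbb H)$ and splits it into creation, annihilation and preservation parts. This viewpoint is standard in quantum probability [Mey95], and [BKN+26] uses Fock space operators to derive norm bounds for random matrices. To get an exact constant, we combine it with the following maximum principle. The averages in its proof come from the Diaconis–Fill dual of a birth-and-death chain [DF90].

**Lemma 2.1.** *Let $u_0,\dots,u_m$ be bounded Lipschitz functions on $[0,\infty)$, and let $u_{-1}=0$. Suppose that for $0\le k<m$, almost everywhere,*
$$-u_k'\le b_ku_{k-1}+(k-t)u_k+b_{k+1}u_{k+1}.\tag{2.3}$$
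*Then $Q\sup u_0\le\sup\sum_{k=0}^mp_ku_k$.*

*Proof.* Put $Q_k=\sum_{j\le k}p_j^2$ and $M_k=Q_k^{-1}\sum_{j\le k}p_ju_j$, with $Q_{-1}=M_{-1}=0$. Fix $k<m$, multiply the $j$-th inequality in (2.3) by $p_j$, and sum over $j\le k$. By (2.1), only the boundary terms remain:
$$-Q_kM_k'\le b_{k+1}p_kp_{k+1}\Big(\frac{u_{k+1}}{p_{k+1}}-\frac{u_k}{p_k}\Big).$$
The definition of $M_k$ gives
$$\frac{u_{k+1}}{p_{k+1}}-M_k=\frac{Q_{k+1}}{p_{k+1}^2}(M_{k+1}-M_k),\qquad\frac{u_k}{p_k}-M_k=\frac{Q_{k-1}}{p_k^2}(M_k-M_{k-1}).$$
Hence there are constants $\lambda_k>0$ and $\mu_k\ge0$, with $\mu_0=0$, such that
$$-M_k'+(\lambda_k+\mu_k)M_k\le\lambda_kM_{k+1}+\mu_kM_{k-1}.$$
Let $\bar M_k=\sup M_k$. Multiply by $e^{-(\lambda_k+\mu_k)\tau}$, integrate over $\tau\in[\tau_0,\infty)$, and take the supremum over $\tau_0$. This gives $(\lambda_k+\mu_k)\bar M_k\le\lambda_k\bar M_{k+1}+\mu_k\bar M_{k-1}$, that is,
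$$\lambda_k(\bar M_{k+1}-\bar M_k)\ge\mu_k(\bar M_k-\bar M_{k-1}).$$
By induction, $\bar M_0\le\bar M_1\le\dots\le\bar M_m$, which proves the claim. $\square$

*Proof of theorem 2.1.* We may assume that $\Omega$ is a product space and that $X_i$ depends only on the $i$-th coordinate. Let the $X_i$ act on $L^2(\Omega;\mathbb H)$ by multiplication. Let $E_i$ be the orthogonal projection that integrates out the $i$-th coordinate, and put
$$F_i=I-E_i,\qquad P_k=\sum_{U\subset\{1,\dots,n\},\,|U|=k}\ \prod_{i\in U}F_i\prod_{i\notin U}E_i.$$
The $P_k$ are mutually orthogonal projections with sum $I$. We call the range of $P_k$ level $k$. Level $0$ consists of the constants $v\in\mathbb H$, and $\sum_i\|F_ig\|^2=k\|g\|^2$ for $g$ in level $k$.

Since $E_iX_iE_i=0$, we have
$$S=A+A^*+D,\qquad A=\sum_iF_iX_iE_i,\qquad D=\sum_iF_iX_iF_i.$$
The operator $X_i$ commutes with $E_j$ for $j\ne i$, so $A$ raises the level by one and $D$ preserves it. With $V_i=\mathbb EX_i^2$,
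$$\|X_iE_ih\|^2=\|E_iV_i^{1/2}h\|^2\le\langle h,V_ih\rangle.$$
Therefore, for $g$ in level $k$ and $h$ in level $k-1$,
$$\langle g,Dg\rangle\le k\|g\|^2,\qquad|\langle g,Ah\rangle|\le\sum_i\|F_ig\|\,\|X_iE_ih\|\le b_k\|g\|\,\|h\|.\tag{2.4}$$
For a constant $v$, we also have $Dv=0$ and $\|Av\|^2=\langle v,Vv\rangle$.

The spectral projection $R=\chi_t(S)$ of the multiplication operator $S$ is multiplication by $\chi_t(S(\omega))$. Thus
$$\langle v,\mathbb E\chi_t(S)v\rangle=\|Rv\|^2=\sup\big\{|\langle v,f\rangle|^2:\ Rf=f,\ \|f\|\le1\big\}.\tag{2.5}$$
Fix such an $f$. For $\tau\ge0$, define
$$f_k(\tau)=P_ke^{-\tau(S-t)}f,\qquad u_k(\tau)=\|f_k(\tau)\|.$$
As $S\succeq t$ on the range of $R$, we have $\sum_ku_k^2\le1$, and each $u_k$ is Lipschitz. Moreover,
$$-f_k'=Af_{k-1}+(D-t)f_k+A^*f_{k+1}.\tag{2.6}$$

Inequality (2.3) holds at every $\tau>0$ where $u_k$ is differentiable. Indeed, if $u_k(\tau)>0$, take the inner product of (2.6) with $f_k$ and use (2.4). If $u_k(\tau)=0$, then $u_k'(\tau)=0$ and the right side of (2.3) is nonnegative. Lemma 2.1 and the Cauchy–Schwarz inequality now give $Qu_0(0)\le\sqrt Q$. Hence $|\langle v,f\rangle|^2\le\|v\|^2/Q$, and (2.5) yields the first bound.

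For the second bound, note that $f_0$ is bounded and solves $-f_0'+tf_0=A^*f_1$. It follows that
$$f_0(\tau)=\int_0^\infty e^{-tr}A^*f_1(\tau+r)\,dr.$$
Put $\tilde u_0(\tau)=\sigma\int_0^\infty e^{-tr}u_1(\tau+r)\,dr$. Then
$$u_0\le\tilde u_0,\qquad-\tilde u_0'=-t\tilde u_0+b_1u_1,\qquad|\langle v,f\rangle|\le\frac{\|Av\|}\sigma\,\tilde u_0(0).$$
By the first two relations, $(\tilde u_0,u_1,\dots,u_m)$ also satisfies (2.3). Lemma 2.1 gives
$$Q\sup\tilde u_0\le\sup\tilde u_0+\sqrt{Q-1},$$
so $\tilde u_0(0)^2\le1/(Q-1)$. The third relation and (2.5) complete the proof. $\square$

## 3. Lower bounds for independent random matrices

Let $T_\sigma(t)$ be the supremum of $\mathbb E\langle v,\chi_t(S)v\rangle$ over all $n$ and $d$, all unit vectors $v\in\mathbb C^d$, and all sequences of $d\times d$ matrices satisfying the assumptions of theorem 2.1. Let $T^\circ_\sigma(t)$ be the same supremum under the two-sided condition $\|X_i\|\le1$ of [Min11]. Put
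$$\delta_\sigma(t):=p_m\Big(\frac{b_mp_{m-1}}{t+m}-p_m\Big)_+.$$

**Theorem 3.1.** *For all $\sigma,t>0$,*
$$T_\sigma(t)=\frac1{Q_\sigma(t)},\qquad\frac1{Q_\sigma(t)+\delta_\sigma(t)}\le T_\sigma^\circ(t)\le\frac1{Q_\sigma(t)}.$$

Let $\zeta\approx-2.338$ be the largest zero of the Airy function $\operatorname{Ai}$.

**Theorem 3.2.** *As $t/\sigma\to\infty$, uniformly over $\sigma\ge1$,*
$$T^\circ_\sigma(t)\sim\frac1{Q_\sigma(t)}\sim\frac1{\sqrt{2\pi}\operatorname{Ai}'(\zeta)^2}\Big(1+\frac\sigma{\sqrt{\sigma^2+t}}\Big)^{1/3}\Big(\frac\sigma t\Big)^{1/3}e^{-B_\sigma(t)}.\tag{3.1}$$
*For all $t\ge\sigma\ge1$, both $T^\circ_\sigma(t)$ and $1/(Q_\sigma(t)-1)$ lie within absolute constant factors of $(\sigma/t)^{1/3}e^{-B_\sigma(t)}$.*

**Remarks:**

1. Under either boundedness condition, the best $c$ in $\mathbb E\chi_t(S)\preceq cV/\sigma^2$ lies between $T^\circ_\sigma(t)$ and $1/(Q-1)$. It therefore also has the asymptotics (3.1). The numerical constant there is about $0.811$.
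2. If $t$ is the largest zero of some $p_j$ with $j\ge2$, then $m=j-1$ by interlacing, and $\delta_\sigma(t)=0$ by (2.1). At these points the two-sided problem is also solved exactly.

The examples are independent sums whose spectral measure at one vector is not random. They are modeled on the discrete Fock space [Mey95], with each excited state replaced by a random direction in a large space. This makes the variance on excited states negligible.

**Lemma 3.1.** *Let $J$ be a symmetric tridiagonal matrix indexed by $0,\dots,m$, with $J_{00}=0$ and*
$$J_{kk}=a_k\le k,\qquad J_{k-1,k}=c_k\in(0,b_k]\qquad(1\le k\le m).$$
*For each $n>\max(m,\sigma^2)$ there are random matrices $X_1,\dots,X_n$ as in theorem 2.1, a unit vector $v$ and a deterministic symmetric matrix $J_n$ with the following properties. For every outcome, the spectral measure of $S$ at $v$ equals that of $J_n$ at the coordinate vector of index $0$. Moreover, $J_n\to J$ as $n\to\infty$. If $|a_k|\le k$ for all $k$, then $\|X_i\|\le1$.*

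*Proof.* Put
$$\alpha_k=\Big(1-\frac{\sigma^2}n\Big)\frac{a_k}k,\qquad\beta_k=\frac{c_k}{\sqrt{kn}},$$
so that $\beta_k^2\le\sigma^2/n$ and $\alpha_k\le1-\beta_k^2$. Choose $N\ge2$ so large that, for all $k$,
$$|\alpha_k|\le N-1,\qquad\eta_k:=\frac{\beta_k^2}N+\frac{\alpha_k^2}{N-1}\le\frac{\sigma^2}n.$$
Let $e_0,\dots,e_N$ be the standard basis of $\mathbb C^{N+1}$, and let $I'=I-e_0e_0^*$. For $\xi$ uniform on $\{\pm e_1,\dots,\pm e_N\}$, define
$$Y_k(\xi)=\beta_k(\xi e_0^*+e_0\xi^*)+\alpha_k\xi\xi^*-\frac{\alpha_k}{N-1}(I'-\xi\xi^*).$$
This matrix acts as $\begin{pmatrix}0&\beta_k\\\beta_k&\alpha_k\end{pmatrix}$ on the span of $e_0,\xi$, and as a scalar of modulus at most $1$ on the complement. Hence $Y_k\preceq I$. If $|a_k|\le k$, then $|\alpha_k|\le1-\beta_k^2$, so also $Y_k\succeq-I$. From $\mathbb E\xi=0$ and $\mathbb E\xi\xi^*=I'/N$, we get
$$\mathbb EY_k=0,\qquad\mathbb EY_k^2=\beta_k^2e_0e_0^*+\eta_kI'\preceq\frac{\sigma^2}nI.$$

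Take independent copies $\xi_1,\dots,\xi_n$ of $\xi$. On $(\mathbb C^{N+1})^{\otimes n}$, set
$$X_i=\sum_{k=1}^mY_k(\xi_i)\otimes\Gamma_{i,k-1},\qquad v=e_0^{\otimes n}.$$
Here $Y_k(\xi_i)$ acts on the $i$-th factor. The projection $\Gamma_{i,j}$ acts on the other factors, and its range is spanned by the basis tensors with exactly $j$ nonzero indices. Each $X_i$ is a direct sum of copies of the $Y_k(\xi_i)$ and a zero block. So the $X_i$ satisfy all the required conditions.

For $U\subset\{1,\dots,n\}$, let $z_U$ be the tensor with $\xi_i$ in the positions $i\in U$ and $e_0$ elsewhere. These tensors are orthonormal. If $i\notin U$ and $|U|=k-1<m$, then
$$X_iz_U=\beta_kz_{U\cup\{i\}},\qquad X_iz_{U\cup\{i\}}=\beta_kz_U+\alpha_kz_{U\cup\{i\}}.$$
If $i\notin U$ and $|U|=m$, then $X_iz_U=0$.

Consequently, the orthonormal vectors $\binom nk^{-1/2}\sum_{|U|=k}z_U$, $0\le k\le m$, span an invariant subspace of $S$, and the first of them is $v$. In this basis, $S$ is the tridiagonal matrix $J_n$ with $(J_n)_{00}=0$ and
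$$(J_n)_{kk}=k\alpha_k\to a_k,\qquad(J_n)_{k-1,k}=\beta_k\sqrt{k(n-k+1)}\to c_k.\qquad\square$$

*Proof of theorem 3.1.* The upper bounds follow from theorem 2.1. For the lower bounds, put
$$a_*=t-\frac{b_mp_{m-1}}{p_m}.$$
Then $a_*<t$, and $a_*\le m$ because $p_{m+1}\le0$. Take $a=a_*$ in the one-sided problem and $a=\max(a_*,-m)$ in the two-sided problem. Define $J$ by $a_k=k$ and $c_k=b_k$ for $k<m$, and
$$a_m=a,\qquad c_m=b_m\sqrt{\frac{t-a}{t-a_*}}\in(0,b_m].$$

The vector $h=(p_0,\dots,p_{m-1},b_mp_m/c_m)$ satisfies $Jh=th$. In rows $0,\dots,m-1$ this is (2.1), and in row $m$ it is the definition of $c_m$. Since $h_m^2=b_mp_mp_{m-1}/(t-a)$, we have $\|h\|^2=Q$ in the first problem and $\|h\|^2=Q+\delta_\sigma(t)$ in the second. Because $h_0=1$, the spectral measure of $J$ at the coordinate vector of index $0$ has mass at least $\|h\|^{-2}$ at $t$. Lemma 3.1 and weak convergence of spectral measures give, for all $0<t'<t$,
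$$T_\sigma(t')\ge\frac1{Q_\sigma(t)},\qquad T^\circ_\sigma(t')\ge\frac1{Q_\sigma(t)+\delta_\sigma(t)}.$$

It remains to let $t\downarrow t'$, for which we check that $Q_\sigma$ and $\delta_\sigma$ are continuous at $t'$. Let $m=m(t')$. If $p_{m+1}(t')<0$, then $m(\cdot)$ is constant near $t'$. If $p_{m+1}(t')=0$, then (2.1) gives $\delta_\sigma(t')=0$ and $p_{m+2}(t')<0$, so $m(\cdot)\in\{m,m+1\}$ near $t'$. Where it equals $m+1$, both $\delta_\sigma$ and the extra term of $Q_\sigma$ contain the factor $p_{m+1}$, which tends to zero. $\square$

Airy asymptotics for Charlier polynomials are classical; see [BW94]. We need uniformity in $\sigma$, so we give a direct saddle point argument.

*Proof of theorem 3.2.* Consider any sequence of pairs with $\sigma\ge1$ and $t/\sigma\to\infty$. All estimates below hold far enough along it, and $C$ denotes absolute constants. Put
$$x=\sigma^2+t,\qquad s=\sqrt x-\sigma,\qquad\ell=\Big(\frac{\sigma s^2}{\sigma+s}\Big)^{1/3},\qquad y_k=\frac{s^2-k}\ell.$$
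Since $t=s^2+2\sigma s$, we have $s\to\infty$. Also $s^2/(1+s)\le\ell^3\le\min(s^2,\sigma s)$, so $\ell\to\infty$ and $s/\ell\ge s^{1/3}$.

The function $G(w)=e^{-\sigma w}(1+w/\sigma)^x$ is analytic off $(-\infty,-\sigma]$ and solves $(\sigma+w)G'=(t-\sigma w)G$. By (2.1), its Taylor coefficients at $0$ are $p_k/\sqrt{k!}$. Define
$$\gamma_k=\frac{p_ks^k}{\sqrt{k!}\,G(s)},\qquad\omega_k=e^{-s^2}\frac{s^{2k}}{k!}.$$
Write $B=B_\sigma(t)$. From $G(s)^2e^{-s^2}=e^B$, we obtain
$$p_k^2=e^B\gamma_k^2/\omega_k.\tag{3.2}$$

*Step 1: a local limit.* We claim that
$$\max_{0\le k\le x-1}e^{y_k}\,\big|\ell\gamma_k-\operatorname{Ai}(y_k)\big|\to0.\tag{3.3}$$
For $|\operatorname{Im}z|<\pi$, let $\Phi(z)=\log G(se^z)-\log G(s)-s^2z$. Differentiation gives
$$\Phi'(z)=-\frac{\ell^3(e^z-1)^2}{1+q(e^z-1)},\qquad q=\frac s{\sigma+s}\in(0,1).$$
Hence $\Phi(z/\ell)\to-z^3/3$ locally uniformly.

Apply Cauchy's formula on the circle of radius $\rho=se^{-1/\ell}$. With $z=-1+i\theta$,
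$$\ell e^{y_k}\gamma_k=\frac1{2\pi}\int_{-\pi\ell}^{\pi\ell}e^{\Phi(z/\ell)}e^{i\theta y_k}\,d\theta+\varepsilon_k.\tag{3.4}$$
Here $\varepsilon_k$ comes from the two sides of the cut $[-\rho,-\sigma]$, and it vanishes if $\rho\le\sigma$. The inequality $\log(1-u)\le-u$ gives
$$\frac{|G(\rho e^{i\varphi})|}{G(\rho)}\le e^{-\nu(1-\cos\varphi)},\qquad\nu:=\sigma\rho\Big(\frac x{(\sigma+\rho)^2}-1\Big)\sim2\ell^2.\tag{3.5}$$
Thus $|e^{\Phi(z/\ell)}|\le2e^{-\theta^2/4}$ for $|\theta|<\pi\ell$. By dominated convergence, $e^{\Phi(z/\ell)}\mathbf 1_{|\theta|<\pi\ell}$ tends to $e^{-z^3/3}$ in $L^1(d\theta)$. So the integral term in (3.4) differs by $o(1)$, uniformly in $k$, from
$$\frac1{2\pi}\int_{\mathbb R}e^{-z^3/3}e^{i\theta y_k}\,d\theta=e^{y_k}\operatorname{Ai}(y_k).$$

On the cut, $|G(-r)|r^{-k-1}=e^{\sigma r}(r/\sigma-1)^xr^{-k-1}$ increases in $r>\sigma$ when $k+1\le x$. Bound it by its value at $r=\rho$ and use (3.5) with $\varphi=\pi$. This gives $|\varepsilon_k|\le\ell e^{\Phi(-1/\ell)-2\nu}\to0$ and proves (3.3).

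*Step 2: the position of $m$.* If $k+1\le s^2$, then $t-k\ge2\sigma s\ge b_k+b_{k+1}$. By (2.1) and induction,
$$1=p_0\le p_1\le\dots\le p_{\lfloor s^2\rfloor}.\tag{3.6}$$
Since $x-1-s^2\ge2\ell^3$, estimate (3.3) covers all $k$ with $y_k\ge-3$. The function $\operatorname{Ai}$ is positive on $(\zeta,\infty)$ and changes sign at $\zeta$. Therefore (3.3) and (3.6) imply $y_m\to\zeta$.

*Step 3: summation.* Let $k_0=\lceil s^2-s^2/\ell\rceil$. For $k_0\le k\le m$, we have $-3\le y_k\le s^2/\ell^2$. The bounds $k!\le e\sqrt k(k/e)^k$ and $\log u\le u-1$ give
$$1/\omega_k\le Cs\,e^{(k-s^2)^2/s^2}\le Cs\,e^{|y_k|}.$$
By (3.3), $|\gamma_k|\le C\ell^{-1}e^{-y_k}$, so
$$\gamma_k^2/\omega_k\le Cs\ell^{-2}e^{-y_k},\qquad k_0\le k\le m.\tag{3.7}$$
Together with (3.2) and (3.6), this shows that the smaller indices are negligible:
$$e^{-B}\sum_{k<k_0}p_k^2\le Cs^3e^{-s^2/\ell^2}\le Cs^3e^{-s^{2/3}}\to0.$$

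When $y_k$ stays bounded, $k-s^2=o(s)$, and Stirling's formula gives $1/\omega_k\sim\sqrt{2\pi}\,s$. The remaining sum is a Riemann sum of mesh $1/\ell$, dominated by means of (3.7). Hence
$$Qe^{-B}\sim\sqrt{2\pi}\,\frac s\ell\int_\zeta^\infty\operatorname{Ai}(y)^2\,dy=\sqrt{2\pi}\,\frac s\ell\operatorname{Ai}'(\zeta)^2,$$
where we used $(y\operatorname{Ai}^2-\operatorname{Ai}'^{\,2})'=\operatorname{Ai}^2$. Since $(\ell/s)^3=(\sigma/t)(1+\sigma/\sqrt x)$, the second equivalence in (3.1) follows.

Next, $b_m\sim\sigma s\le t/2$, so (3.2) and (3.7) give
$$\delta_\sigma(t)\le p_mp_{m-1}\le Ce^Bs/\ell^2=O(Q/\ell).$$
Theorem 3.1 now yields the first equivalence.

Finally, (3.1) proves the last assertion for $t\ge z_0\sigma$, where $z_0$ is an absolute constant. For $\sigma\le t\le z_0\sigma$, it follows from $0\le B\le z_0^2/2$ and
$$T^\circ_\sigma(z_0\sigma)\le T^\circ_\sigma(t)\le\frac1{Q-1}\le\frac{\sigma^2}{t^2}\le1.\qquad\square$$

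## 4. A lower bound for the sums of martingale differences

For martingale differences, let $W_n=\sum_i\mathbb E_{i-1}X_i^2$, where $\mathbb E_{i-1}$ is the conditional expectation given the past. The inequality of [Min11] has an exponential tail, with the dimension replaced by $\operatorname{tr}\min(t\,\mathbb EW_n/\sigma^2,1)$. Without the trace, nothing beyond the second moment bound remains.

**Theorem 4.1.** *Let $\sigma,t>0$. If $X_1,\dots,X_n$ are self-adjoint matrix martingale differences with $W_n\preceq\sigma^2I$ a.s., then their sum $S$ satisfies*
$$\mathbb E\chi_t(S)\preceq\frac{\sigma^2}{\sigma^2+t^2}\,I.$$
*For every $\epsilon>0$, there are a unit vector $v$ and such a sequence, with $\|X_i\|\le\epsilon$ and every $X_i^2$ deterministic, for which*
$$\langle v,\chi_t(S)v\rangle=\frac{\sigma^2}{\sigma^2+t^2}\quad\text{for every outcome.}$$

*Proof.* The averaged spectral measure of $S$ at a unit vector $v$ has mean zero and variance $\langle v,\mathbb EW_nv\rangle\le\sigma^2$. The upper bound is Cantelli's inequality for this measure.

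For the example, put $a=t-\sigma^2/t$, and let $L,N$ be large integers. Take a space with an orthonormal basis consisting of $v$ and vectors $e_{y,j}$, where $y\in\{\pm1\}^L$ and $1\le j\le N$. Let $I_j$ be the projection onto the span of $\{e_{y,j}\}_y$. Let $\varepsilon_1,\dots,\varepsilon_{L+N}$ be independent symmetric signs.

For $1\le i\le L$, define
$$X_iv=0,\qquad X_ie_{y,j}=\frac aL\,\varepsilon_iy_i\,e_{y,j}.$$
After these steps, the vectors $u_j:=e_{(\varepsilon_1,\dots,\varepsilon_L),j}$ are known, and each is an eigenvector of the partial sum with eigenvalue $a$. For $1\le j\le N$, define
$$X_{L+j}=\frac\sigma{\sqrt N}\,\varepsilon_{L+j}\big(vu_j^*+u_jv^*+I_j-u_ju_j^*\big).$$
These $n=L+N$ matrices are martingale differences. Their squares are $(a/L)^2(I-vv^*)$ in the first stage and $(\sigma^2/N)(vv^*+I_j)$ in the second. Thus
$$W_n=\sigma^2vv^*+\Big(\frac{a^2}L+\frac{\sigma^2}N\Big)(I-vv^*).$$
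For large $L$ and $N$, we have $W_n\preceq\sigma^2I$ and $\|X_i\|\le\epsilon$.

The unit vector $u=N^{-1/2}\sum_j\varepsilon_{L+j}u_j$ satisfies $Sv=\sigma u$ and $Su=\sigma v+au$. On the span of $v$ and $u$, the eigenvalues of $S$ are $t$ and $-\sigma^2/t$. The eigenvector for $t$ is $\sigma v+tu$, which gives the stated weight. $\square$

## 5. Application: eigenfunctions of the estimation error for integral operators

We return to the setting of [Min11, section 4]. Let $K$ be a measurable positive definite kernel with $K(z,z)\le\kappa$ and separable reproducing kernel Hilbert space $H_K$. Let $Z_1,\dots,Z_n$ be iid with law $\Pi$, write $K_z=K(\cdot,z)$, and put
$$L_K=\mathbb E\,K_{Z_1}\otimes K_{Z_1},\qquad L_{K,n}=\frac1n\sum_{i=1}^nK_{Z_i}\otimes K_{Z_i}.$$
Assume that $L_K\ne0$.

The operators $X_i=\kappa^{-1}(K_{Z_i}\otimes K_{Z_i}-L_K)$ are centered differences of two positive contractions, so $\|X_i\|\le1$. Since $(K_z\otimes K_z)^2\preceq\kappa\,K_z\otimes K_z$, we have $V\preceq nL_K/\kappa$. Also, $\langle f,L_Kf\rangle_{H_K}=\|f\|^2_{L^2(\Pi)}$. Theorem 2.1, applied to $S$ and to $-S$, gives the following.

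**Corollary 5.1.** *Let $\sigma^2=n\|L_K\|/\kappa$ and $t>0$. Let $R_t$ be the projection onto the span of the eigenfunctions of $L_{K,n}-L_K$ whose eigenvalues have modulus at least $t$. Then, for every $f\in H_K$,*
$$\mathbb E\|R_tf\|_{H_K}^2\le\frac2{Q_\sigma(nt/\kappa)-1}\cdot\frac{\|f\|^2_{L^2(\Pi)}}{\|L_K\|}.$$

Summing over an orthonormal basis of $H_K$ gives a tail bound for $\|L_{K,n}-L_K\|$ with dimension factor $\mathbb EK(Z_1,Z_1)/\|L_K\|$. The corollary also shows where large errors occur: on average, their eigenfunctions are nearly orthogonal to any fixed function of small $L^2(\Pi)$ norm.
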